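\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Exact Rates of Nonlinear SGD for Convex Costs:\\ Heavy-tailed Noise and the Limits of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast nonlinear stochastic gradient methods, such as sign, clipped and normalized SGD, reduce the optimality gap of a smooth convex cost when the noise is symmetric and may have no moments. For non-convex and strongly convex costs, symmetry is known to essentially restore the light-tailed rates. We show that convex costs behave differently. For independent, identically distributed noise we prove the rate $T^{-(1+\nu)/(3+\nu)}$, where $\nu\in(0,1]$ is the H\"older exponent of the derivative of the expected nonlinearity at zero. The rate holds with high probability for the averaged iterate and, up to logarithms, in expectation for the last iterate. It is tight for sign SGD in two dimensions, for all deterministic step-sizes in $(0,1]$ and all deterministic averaging weights. Regular densities thus give the optimal rate $T^{-1/2}$, a cusp in the density can slow the method almost to $T^{-1/3}$, and adding Gaussian noise always restores $T^{-1/2}$. For state-dependent symmetric noise that stays below the clipping level, by a fixed margin, with probability $p$, we show that the exact worst-case exponent of clipped SGD is $\sqrt p/(1+\sqrt p+p)$. This is less than $1/3$, even when the noise is bounded.
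\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f$ is smooth and convex and only noisy gradients are available. If the noise has bounded variance, stochastic gradient descent (SGD) reaches an optimality gap of order $T^{-1/2}$ in $T$ steps, and no method does better \citep{NY83,Lan12}.

Gradient noise in learning problems is often heavy-tailed \citep{Zhang20}. A common remedy is to pass each stochastic gradient through a bounded nonlinearity, such as sign, clipping or normalization. This biases the update. If the noise is symmetric, however, the expected update is still a descent direction. \citet{Armacki24} use this to obtain the light-tailed rate for non-convex costs, and rates arbitrarily close to the light-tailed one for strongly convex costs, without moment assumptions. They leave open the optimality gap for general convex costs.

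We settle this case. The answer is not always $T^{-1/2}$, as Table~\ref{tab:rates} shows.

\begin{table}[ht]
\centering\small
\caption{Optimality gap for smooth convex costs, up to logarithmic factors. The last three rows use a fixed nonlinearity, one sample per step and no tail condition. The lower bound in the last row matches up to an arbitrarily small loss in the exponent.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Work & Method & Noise & Rate\\
\midrule
\citet{Nguyen23} & growing clipping level & moment $q\in(1,2]$ & $T^{-(q-1)/q}$\\
\citet{Puchkin24} & median and clipping & symmetric, power tails & $T^{-1/2}$\\
\midrule
Theorems \ref{thm:iid}, \ref{thm:sign} & general; tight for sign & IID symmetric, regularity $\nu$ & $T^{-(1+\nu)/(3+\nu)}$\\
Corollary \ref{cor:dither} & general, with added noise & any IID symmetric & $T^{-1/2}$\\
Theorems \ref{thm:sector}, \ref{thm:clip} & clipping & state-dependent symmetric & $T^{-\sqrt p/(1+\sqrt p+p)}$\\
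\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} We group earlier work by its noise assumption.

\paragraph{Guarantees under bounded moments} With a bounded moment of order $q\in(1,2]$, clipped SGD attains the rate $T^{-(q-1)/q}$ on convex costs \citep{Sadiev23,Nguyen23}, also for the last iterate \citep{Liu26}. These results let the clipping level grow so that the bias vanishes, and they give nothing as $q\to1$.

\paragraph{Guarantees under symmetric noise} Fixed nonlinearities under symmetric noise go back to \citet{PT79}. Strongly convex costs are treated by \citet{PJ92}, \citet{Jakovetic23} and \citet{Armacki24}. Bounds on the gradient norm for non-convex costs are due to \citet{Bernstein19}, \citet{Chen20a} and \citet{Armacki24}, and \citet{Armacki25} extend them to state-dependent noise. For convex costs, \citet{Puchkin24} obtain $T^{-1/2}$ with a different algorithm. It takes a median of several samples per step, which is unbiased, and it requires a polynomial bound on the tails of the density and a known horizon. To our knowledge, the rate of nonlinear SGD itself on convex costs was not known.

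\paragraph{Contributions} Our results are as follows.
\begin{enumerate}
\item For independent, identically distributed (IID) noise, we prove the rate $T^{-(1+\nu)/(3+\nu)}$ for a black-box nonlinearity. We need no projection, bounded gradients or bounded level sets. Cauchy, Student and stable noise have $\nu=1$, so the rate is optimal. Adding Gaussian noise extends the optimal rate to every IID symmetric noise.
\item We prove a matching lower bound for sign SGD for every $\nu\in(0,1]$. So, in the model of \citet{Armacki24}, symmetry alone does not guarantee the light-tailed rate.
\item For state-dependent symmetric noise, we find the exact exponent of clipped SGD. The upper bound is dimension-free, and the lower bound needs only dimension $\mathcal O(\log T)$.
\end{enumerate}

\paragraph{Technical challenges} A descent direction can move the iterate away from every minimizer, so the squared distance is not a Lyapunov function. The noise keeps this effect alive. Heuristically, with step-size $\eta$, the gradient in a sharply curved direction fluctuates at scale $\sqrt\eta$. The nonlinearity can convert these fluctuations into a steady drift of size $\eta^{(1+\nu)/2}$ along a flat direction. Borrowing a term from physics \citep{Reimann02}, we call this a \emph{ratchet}. Balancing the drift against $1/(\eta T)$ gives our first exponent. The upper bound controls the drift with the potential $(1+\|x-x^\star\|^2)^{\nu/2}+B(f(x)-f^\star+\sqrt\eta)^\nu$. State-dependent noise can also move the error into ever flatter directions, which we call a \emph{cascade}. Our second exponent balances the two mechanisms.

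\paragraph{Paper organization} Section~\ref{sec:prelim} gives preliminaries, Section~\ref{sec:method} describes the method, Section~\ref{sec:main} states the results and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\paragraph{Notation} Norms are Euclidean, $[n]=\{1,\dots,n\}$ and $\ind$ is an indicator. The $j$-th coordinate of $x_t$ is $x_{t,j}$. The letters $K$ and $\kappa$ denote large and small positive constants that may change between occurrences. Constants with subscripts are fixed within a proof.

\section{Preliminaries}\label{sec:prelim}

Given iterates $x_1,\dots,x_{T+1}$, an \emph{output rule} is a point $\hat x=\sum_{t=1}^{T+1}\omega_tx_t$ with deterministic weights $\omega_t\ge0$ that sum to one. Examples are the last iterate, suffix averages and
\[
\bar x_T=\sum_{t=1}^T\eta_tx_t\Big/\sum_{t=1}^T\eta_t,
\]
where $\eta_t$ are the step-sizes. We measure performance by $f(\hat x)-f^\star$, where $f^\star=\min f$. Rates are worst-case rates: their constants may depend on the cost only through its smoothness constant and the initial distance to a minimizer. Accordingly, a hard instance may depend on $T$.

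The lower bounds use the Huber function $h_a$ of slope $a>0$, defined by $h_a(0)=0$ and $h_a'(y)=\max\{-a,\min\{y,a\}\}$. It is convex, its derivative is $1$-Lipschitz, and
\begin{equation}\label{eq:huber}
a|y|-a^2/2\le h_a(y)\le a|y|.
\end{equation}

\section{Nonlinear SGD Framework}\label{sec:method}

Starting from a deterministic $x_1$, nonlinear SGD iterates
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\eta_t\Psi_t,\qquad \Psi_t=\Psi(g_t+z_t),\qquad g_t=\nabla f(x_t).
\end{equation}
Here $z_t$ is the noise, the step-sizes are deterministic, and $\Psi:\R^d\to\R^d$ is a fixed map. Let $\F_t=\sigma(z_1,\dots,z_{t-1})$, $\E_t=\E[\,\cdot\mid\F_t]$ and $\Phi_t=\E_t\Psi_t$. For IID noise, $\Phi_t=\Phi(g_t)$ with $\Phi(g)=\E\Psi(g+z)$.

We call $\Psi$ \emph{standard} if it lies in the class of \citet{Armacki24}, which has two kinds of members. A component-wise map applies to each coordinate a bounded, odd, non-decreasing, piecewise differentiable function that either jumps at zero or is strictly increasing near zero. A joint map has the form $x\mathcal N(\|x\|)$, with $\mathcal N$ positive and non-increasing and $r\mathcal N(r)$ bounded and non-decreasing. The class includes sign, normalization, component-wise clipping and \emph{clipping at level} $M$, that is, $\Psi(x)=x\min\{1,M/\|x\|\}$.

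\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assump}\label{as:cost}
The cost is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^\star$ with $\|x_1-x^\star\|\le R$.
\end{assump}

\begin{assump}\label{as:descent}
For some $C,\beta>0$, we have $\|\Psi\|\le C$ and $\ip{\Phi_t}{g_t}\ge\beta\min\{\|g_t\|,\|g_t\|^2\}$ for all $t$.
\end{assump}

We add one of two conditions on small gradients. In both, $A$ is a fixed symmetric positive definite matrix, unknown to the algorithm, and $g_0>0$ is a constant.

\begin{assump}\label{as:holder}
For some $\nu\in(0,1]$ and $H>0$, we have $\|\Phi_t-Ag_t\|\le H\|g_t\|^{1+\nu}$ whenever $\|g_t\|\le g_0$.
\end{assump}

\begin{assump}\label{as:sector}
For some $\rho\in(0,1)$, we have $\|A^{-1/2}(\Phi_t-Ag_t)\|\le\rho\|A^{1/2}g_t\|$ whenever $\|g_t\|\le g_0$.
\end{assump}

\begin{remark}
A condition like Assumption~\ref{as:holder} appears in the asymptotic theory of \citet{PJ92}, where the value of $\nu$ does not affect the rate. Assumption~\ref{as:sector} is a relative error condition. For deterministic gradient descent it is studied by \citet{dKGT17} on strongly convex costs, and by \citet{VG25}, who bound the gradient norm on convex costs.
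\end{remark}

For state-dependent noise we use the following class, with $\sigma>0$ and $p\in(0,1)$:
\begin{equation}\label{eq:S}
\text{given $\F_t$, the law of $z_t$ is symmetric and }\Prb(\|z_t\|\le\sigma\mid\F_t)\ge p.\tag{S}
\end{equation}

\subsection{Guarantees}

We first show how symmetry yields the assumptions.

\begin{lemma}\label{lm:examples}
\begin{enumerate}
\item Let $\Psi$ be standard and let the noise be IID, with a symmetric density $P$ bounded away from zero near the origin. Then Assumption~\ref{as:descent} holds. If $\Phi$ is differentiable at zero, Assumption~\ref{as:sector} holds for every $\rho\in(0,1)$. Assumption~\ref{as:holder} holds
\begin{enumerate}
\item with $\nu=1$, if $P$ has an integrable weak gradient and $\int\|\nabla P(z+g)-\nabla P(z)\|dz\le K\|g\|$ for all $g$;
\item with $\nu=1$, if $\Psi$ is clipping and $P$ is bounded;
\item with exponent $\nu$, if $\Psi$ is sign and the marginal densities satisfy $|P_i(z)-P_i(0)|\le K|z|^\nu$ near zero.
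\end{enumerate}
\item Let $\Psi$ be clipping at level $M>\sigma$ and let the noise satisfy \eqref{eq:S}. Then Assumptions~\ref{as:descent} and~\ref{as:sector} hold with $C=M$, $g_0=M-\sigma$, $\beta=p\min\{1,g_0\}$, $A=\frac{1+p}2I$ and $\rho=\frac{1-p}{1+p}$.
\end{enumerate}
\end{lemma}

Case (a) covers Gaussian, Cauchy and Student densities, and products of symmetric stable densities. In Theorems~\ref{thm:iid} and~\ref{thm:sector}, the constant $K$ depends only on the step-size parameter $\eta_0>0$, the scalars in the assumptions and the extreme eigenvalues of $A$.

\begin{theorem}\label{thm:iid}
Let Assumptions~\ref{as:cost}, \ref{as:descent} and~\ref{as:holder} hold, and let $\delta=2/(3+\nu)$, $T\ge2$ and $\theta\ge0$.
\begin{enumerate}
\item If $\eta_t=\eta_0T^{-\delta}$, then with probability at least $1-e^{-\theta}$,
\[
f(\bar x_T)-f^\star\le K(1+\theta)^{2/\nu}\,T^{-\frac{1+\nu}{3+\nu}}.
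\]
\item If $\eta_t=\eta_0t^{-\delta}$, the same holds with $\log T+\theta$ in place of $1+\theta$. Moreover,
\[
\E f(x_{T+1})-f^\star\le K(\log T)^{2/\nu}\,T^{-\frac{1+\nu}{3+\nu}}.
\]
\end{enumerate}
\end{theorem}

For $\nu=1$ this is the optimal rate $T^{-1/2}$. The step-size $\eta_0/\sqrt t$ attains it up to logarithms, with no knowledge of the horizon or of any problem parameter. The next result shows that the loss for $\nu<1$ is real.

\begin{theorem}\label{thm:sign}
Let $d=2$, $\Psi=\sign$ and $\nu\in(0,1]$. Let the noise be IID with independent coordinates, each with an even density satisfying
\[
P_1(z)=p_0-p_1|z|^\nu+o(|z|^\nu)\quad\text{as }z\to0,\qquad p_0,p_1>0.
\]
There is $\kappa>0$, depending only on $P_1$, with the following property. For every $T$ there are a cost and an initial point satisfying Assumption~\ref{as:cost} with $L=3$ and $R=1$ such that, for all step-sizes in $(0,1]$ and all output rules,
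\[
\E f(\hat x)-f^\star\ge\kappa\,T^{-\frac{1+\nu}{3+\nu}}.
\]
\end{theorem}

\begin{remark}
Examples are $P_1(z)\propto e^{-|z|^\nu}$ and $P_1(z)\propto(1+|z|^\nu)^{-2/\nu}$. Both satisfy the assumptions of \citet{Armacki24}. By Lemma~\ref{lm:examples} and Theorems~\ref{thm:iid} and~\ref{thm:sign}, optimally tuned sign SGD has worst-case expected gap $\Theta(T^{-(1+\nu)/(3+\nu)})$ for both. The first density has all moments and the second has no mean. The rate is decided by the centre of the distribution, not by its tails.
\end{remark}

The loss can be removed by adding noise. Perturbations of this kind were used for sign and median estimators by \citet{Chen20b} and \citet{Puchkin24}.

\begin{corollary}\label{cor:dither}
Let Assumption~\ref{as:cost} hold, let $\Psi$ be standard, and let the noise be IID with any symmetric law. Replace $\Psi_t$ in \eqref{eq:update} by $\Psi(g_t+z_t+z_t')$, where the $z'_t$ are independent standard Gaussian vectors. Then the conclusions of Theorem~\ref{thm:iid} hold with $\nu=1$.
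\end{corollary}

We now turn to state-dependent noise.

\begin{theorem}\label{thm:sector}
Let Assumptions~\ref{as:cost}, \ref{as:descent} and~\ref{as:sector} hold, and let $c=\sqrt{1-\rho^2}$, $\delta=(1+c)/(2+c)$ and $T\ge2$. If $\eta_t=\eta_0T^{-\delta}$, then
\[
\E f(x_{T+1})-f^\star\le K\,T^{-c/(2+c)}.
\]
If $\eta_t=\eta_0t^{-\delta}$, the same holds with an extra factor $\log T$. For clipping at level $M>\sigma$ under \eqref{eq:S}, the constant $K$ does not depend on $d$, and the exponent $c/(2+c)$ equals
\[
\vartheta(p)=\frac{\sqrt p}{1+\sqrt p+p}.
\]
\end{theorem}

\begin{remark}
For IID noise with $\Phi$ differentiable at zero, Lemma~\ref{lm:examples} allows any $\rho>0$. This gives the rate $T^{-1/3+\epsilon}$ for every $\epsilon>0$. Letting $\nu\to0$ in Theorem~\ref{thm:sign} shows that $1/3$ is the exact worst-case exponent over this whole model.
\end{remark}

The exponent $\vartheta(p)$ cannot be improved.

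\begin{theorem}\label{thm:clip}
Let $\Psi$ be clipping at level $1$, and let $p,\sigma\in(0,1)$ and $\epsilon>0$. There are $R,K,T_0$, depending only on $p,\sigma,\epsilon$, with the following property. For every $T\ge T_0$, all step-sizes in $(0,1]$ and every output rule, there is an instance in dimension $d\le K\log T$, satisfying \eqref{eq:S} and Assumption~\ref{as:cost} with $L=1$, such that
\[
\E f(\hat x)-f^\star\ge T^{-\vartheta(p)-\epsilon}.
\]
The noise satisfies $\|z_t\|\le3$. Its conditional law depends only on $x_t$ and has a density that is positive near zero.
\end{theorem}

\begin{remark}
Plain SGD attains $T^{-1/2}$ on these instances, since their noise is bounded. The slowdown is therefore caused by clipping. The step-size $1/\sqrt t$, which is the right one for non-convex costs, is especially poor here. By Lemma~\ref{lm:ratchet}, for every large $T$ there is a two-dimensional instance satisfying \eqref{eq:S} on which clipped SGD \emph{starts at the minimizer} and ends with $f(x_{T+1})-f^\star\ge\kappa$ with probability at least $\kappa$.
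\end{remark}

\section{Conclusion}\label{sec:conc}

On convex costs, symmetry alone does not give nonlinear SGD the light-tailed rate. For IID noise the exponent lies between $1/3$ and $1/2$ and is set by the regularity of the expected nonlinearity, and Gaussian perturbation always raises it to $1/2$. For state-dependent noise, clipped SGD has exponent $\vartheta(p)<1/3$. Our lower bounds concern a fixed nonlinearity with deterministic step-sizes and weights. They do not cover momentum, projections, or adaptive step-sizes and clipping levels.

\appendix

\section{Introduction}

Appendix~\ref{app:proofs} proves the results in the order of Section~\ref{sec:main}. Besides textbook facts, we use two inequalities. First, for independent uniform signs $\varepsilon_k$ and positive numbers $\eta_k,\lambda$, the concentration function bound of \citet{Esseen68} gives
\begin{equation}\label{eq:esseen}
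\sup_{y\in\R}\Prb\Big(\Big|\sum_k\eta_k\varepsilon_k-y\Big|\le\lambda\Big)\le K\lambda\Big(\sum_k\min\{\eta_k,\lambda\}^2\Big)^{-1/2},
\end{equation}
with $K$ absolute. Second, a sum $\xi$ of vector martingale differences with norms at most $c_k$ satisfies \citep{Pinelis94}
\begin{equation}\label{eq:pinelis}
\Prb(\|\xi\|\ge r)\le2\exp\Big(-r^2\Big/\Big(2\sum_kc_k^2\Big)\Big).
\end{equation}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:examples}}

\emph{Part 1.} Assumption~\ref{as:descent} is the conclusion of Lemma~1 of \citet{Armacki24}. A standard $\Psi$ is almost everywhere the gradient of a convex Lipschitz function $U$, so $\Phi$ is the gradient of $g\mapsto\E[U(g+z)-U(z)]$. By symmetry, $\Phi(0)=0$. Hence, if $A=\Phi'(0)$ exists, it is symmetric, and $A\succeq\beta I$ by Assumption~\ref{as:descent}. Then $\Phi(g)-Ag=o(\|g\|)$, which gives Assumption~\ref{as:sector}.

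In case (a), $\Phi'(g)=-\int\Psi(y)\nabla P(y-g)^\top dy$ is Lipschitz. In case (b), $\Psi'$ is bounded and has a bounded derivative off the sphere of radius $M$. Thus $\|\Phi'(g)-\Phi'(0)\|\le K\|g\|+K\Prb\big(\big|\|z\|-M\big|\le\|g\|\big)\le K\|g\|$ for small $g$. In case (c), the $i$-th coordinate of $\Phi(g)$ is $2\int_0^{g_i}P_i=2P_i(0)g_i+\mathcal O(|g_i|^{1+\nu})$.

\emph{Part 2.} Put $w(z,g)=\frac12[\Psi(z+g)-\Psi(z-g)]$. By symmetry, $\Phi_t=\E_tw(z_t,g_t)$. Clipping is a Euclidean projection, so it is firmly non-expansive. This gives $\ip wg\ge\|w\|^2$, that is, $w$ lies in the ball with centre $g/2$ and radius $\|g\|/2$. If $\|g\|\le g_0$ and $\|z\|\le\sigma$, then $w=g$. So for $\|g_t\|\le g_0$ we have $\Phi_t=pg_t+(1-p)\bar w$ with $\bar w$ in that ball. Hence $\|\Phi_t-\frac{1+p}2g_t\|\le\frac{1-p}2\|g_t\|$.

For a unit vector $u$, the function $s\mapsto\ip{w(z,su)}u$ is non-negative and non-decreasing on $[0,\infty)$, because $\Psi$ is monotone. Therefore $\ip{\Phi_t}{g_t}\ge p\|g_t\|\min\{\|g_t\|,g_0\}$. \qed

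\subsection{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor:dither}}\label{app:iid}

\paragraph{Setup} This paragraph is also used for Theorem~\ref{thm:sector}. Replace $x$ by $A^{-1/2}(x-x^\star)$ and $f$ by $f-f^\star$. Gradients are multiplied by $A^{1/2}$, and $\Psi_t,\Phi_t$ by $A^{-1/2}$. The recursion $x_{t+1}=x_t-\eta_t\Psi_t$ and the assumptions are preserved, with the same $\nu$ and $\rho$. We may thus assume $A=I$, $x^\star=0$, $f^\star=0$ and $g_0\le1$. Write $f_t=f(x_t)$ and $q_t=\ip{g_t}{\Phi_t}\ge0$. Convexity and smoothness give
\begin{equation}\label{eq:basic}
f_t\le\ip{g_t}{x_t},\qquad\|g_t\|^2\le2Lf_t,\qquad f_{t+1}\le f_t-\eta_t\ip{g_t}{\Psi_t}+K\eta_t^2.
\end{equation}
All step-sizes in the two theorems are non-increasing and satisfy $\eta_t\le\eta_0t^{-1/2}$ for $t\le T$. Since $\Psi_t$ is bounded,
\begin{equation}\label{eq:crude}
\|x_t\|+\|g_t\|\le K\sqrt t,\qquad\eta_t\|g_t\|\le K.
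\end{equation}
For an $\F_t$-measurable vector $n$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\log\E_te^{-\ip n{\Psi_t}}\le-\ip n{\Phi_t}+C^2\|n\|^2/2.
\end{equation}
As in \citet{Liu23} and \citet{Armacki25}, we will absorb the last term into the drift.

\paragraph{Step 1: the potential} Let $r_t=(1+\|x_t\|^2)^{1/2}$, $b_t=\sqrt{\eta_t}$, $F_t=f_t+b_t$ and $W_t=r_t^\nu+BF_t^\nu$, where $B\ge1$ is chosen below. Use the tangent bounds for the concave maps $y^{\nu/2}$ at $r_t^2$ and $y^\nu$ at $F_t$. Together with \eqref{eq:basic}, $b_{t+1}\le b_t$ and $F_t^{\nu-1}\le b_t^{\nu-1}$, they give
\begin{equation}\label{eq:W}
W_{t+1}\le W_t-\nu\eta_t\ip{n_t}{\Psi_t}+K\eta_t^{(3+\nu)/2},\qquad n_t=r_t^{\nu-2}x_t+BF_t^{\nu-1}g_t.
\end{equation}

\paragraph{Step 2: the drift} Let $G_t=r_t^{\nu-1}\min\{f_t/r_t,1\}$, and drop the index $t$. If $\|g\|\le g_0$, then $\ip x\Phi\ge f-Hr\|g\|^{1+\nu}$. Otherwise $\ip x\Phi\ge-Cr$. In both cases
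\[
r^{\nu-2}\ip x\Phi\ge G-K_1r^{\nu-1}\min\{\|g\|^{1+\nu},1\},
\]
with $K_1=\max\{H,(C+1)/g_0^2\}$. If $\|g\|\le b$, the subtracted term is at most $K_1b^{1+\nu}$. If $\|g\|>b$, then $F\le2r\|g\|$, so Assumption~\ref{as:descent} gives
\[
F^{\nu-1}q\ge\tfrac\beta2r^{\nu-1}\min\{\|g\|^\nu,\|g\|^{1+\nu}\}\ge\tfrac\beta2r^{\nu-1}\min\{\|g\|^{1+\nu},1\}.
\]
With $B=\max\{1,4K_1/\beta\}$ we obtain
\begin{equation}\label{eq:drift}
\ip n\Phi\ge G+\tfrac B2F^{\nu-1}q-K_1b^{1+\nu}.
\end{equation}

\paragraph{Step 3: concentration} We claim that $\eta F^{\nu-1}\|g\|^2\le Kq$. If $\|g\|\le1$, this follows from $\eta F^{\nu-1}\le\eta^{(1+\nu)/2}\le K$. If $\|g\|>1$, it follows from $F\ge1/(2L)$ and \eqref{eq:crude}. Hence $\eta\|n\|^2\le2\eta+KF^{\nu-1}q$. By \eqref{eq:hoeffding}, \eqref{eq:W} and \eqref{eq:drift}, for a small constant $\lambda>0$ and a large constant $K$, the process
\[
\exp\Big(\lambda\Big[W_t+\nu\sum_{k<t}\eta_kG_k-K\sum_{k<t}\eta_k^{(3+\nu)/2}\Big]\Big),\qquad t\le T+1,
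\]
is a supermartingale. Also $W_1\le K$. By Ville's inequality, with probability at least $1-e^{-\theta}$,
\begin{equation}\label{eq:ville}
W_t+\nu\sum_{k<t}\eta_kG_k\le\Lambda:=K\Big(1+\theta+\sum_{k\le T}\eta_k^{(3+\nu)/2}\Big)\quad\text{for all }t\le T+1.
\end{equation}
On this event $r_t,f_t\le\Lambda^{1/\nu}$, so $f_t=\max\{r_t,f_t\}\,r_t^{1-\nu}G_t\le\Lambda^{(2-\nu)/\nu}G_t$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t\le T}\eta_tf_t\le\Lambda^{2/\nu}/\nu.
\end{equation}
The sum in $\Lambda$ is at most $K$ for the first schedule and $K\log T$ for the second. For both, $\sum_{t\le T}\eta_t\ge\eta_0T^{(1+\nu)/(3+\nu)}$. Jensen's inequality now gives the bounds for $\bar x_T$.

\paragraph{Step 4: the last iterate} We adapt the argument of \citet{SZ13}. By \eqref{eq:crude} we may assume that $T$ is large. Let $m=\lceil T/2\rceil$, $b=b_T$ and $\Delta_t=\E f_t$. Then $b^2\le\eta_t\le2b^2$ for $m\le t\le T$, and $b^{1+\nu}$ is a constant multiple of $T^{-(1+\nu)/(3+\nu)}$.

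By \eqref{eq:ville}, $\max_{t\le T+1}\|x_t\|\le D:=K(\log T)^{1/\nu}$ outside an event of probability at most $T^{-3}$. By Assumptions~\ref{as:descent} and~\ref{as:holder},
\[
\|g_t-\Phi_t\|\le K\min\{\|g_t\|^{1+\nu},\|g_t\|\}\le K(b^{\nu-1}q_t+b^{1+\nu}).
\]
Fix $k\in[m,T]$. Expand $\E\|x_{T+1}-x_k\|^2\ge0$, use convexity, and bound the contribution of the exceptional event by \eqref{eq:crude}. This gives
\begin{align*}
\sum_{t=k}^T\eta_t(\Delta_t-\Delta_k)&\le\sum_{t=k}^T\eta_t\,\E\big[\|x_t-x_k\|\,\|g_t-\Phi_t\|\big]+K\sum_{t=k}^T\eta_t^2\\
&\le K_2Db^{\nu-1}\sum_{t=k}^T\eta_t\E q_t+KDb^{1+\nu}\sum_{t=k}^T\eta_t.
\end{align*}
By \eqref{eq:basic}, $\sum_{t=k}^T\eta_t\E q_t\le\Delta_k-\Delta_{T+1}+Kb^2\sum_{t=k}^T\eta_t$. The bias thus acts as an extra weight on the last iterate. Put $w_t=\eta_t$ for $t\le T$, $w_{T+1}=K_2Db^{\nu-1}$, and
\[
N_k=\sum_{t=k}^{T+1}w_t,\qquad\bar\Delta_k=N_k^{-1}\sum_{t=k}^{T+1}w_t\Delta_t.
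\]
We have shown that $\bar\Delta_k-\Delta_k\le KDb^{1+\nu}$. Also
\[
\bar\Delta_{k+1}-\bar\Delta_k=\frac{w_k}{N_{k+1}}(\bar\Delta_k-\Delta_k),\qquad\frac{w_k}{N_{k+1}}\le\frac2{T+1-k}.
\]
Summing over $k$ gives $\Delta_{T+1}\le\bar\Delta_m+KDb^{1+\nu}\log T$. Finally, $N_m\ge\kappa b^{-1-\nu}$, so $w_{T+1}/N_m\le KDb^{2\nu}\le1/2$. Integrating the tail bound \eqref{eq:sum} then yields $\bar\Delta_m\le\Delta_{T+1}/2+K(\log T)^{2/\nu}b^{1+\nu}$. Since $1+1/\nu\le2/\nu$, the theorem follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor:dither}]
The density of $z_t+z_t'$ is a mixture of shifted Gaussian densities. It is symmetric, continuous and positive, and its first and second derivatives are integrable. Case (a) of Lemma~\ref{lm:examples} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}

\paragraph{Step 1: the instance} Each coordinate of $\Phi$ is given by the function
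\[
\phi(s)=2\int_0^sP_1=2p_0s-\tfrac{2p_1}{1+\nu}s|s|^\nu+o(|s|^{1+\nu}).
\]
Let $u=(\frac35,\frac45)$ and $v=(\frac45,-\frac35)$. Since $(4/5)^\nu>(3/5)^\nu$, there is $c_0>0$ such that
\[
\ip u{\Phi(su)}=2p_0s+o(s),\qquad\ip v{\Phi(su)}=2p_0c_0\,s|s|^\nu+o(|s|^{1+\nu}).
\]
Let $\gamma>0$ be small and put $\ell=v-c_0\frac{1+2^\nu}2\gamma^\nu u$. Uniformly over $|s|\le2\gamma$,
\[
\ip\ell{\Phi(su)}=2p_0c_0\,s\Big(|s|^\nu-\frac{1+2^\nu}2\gamma^\nu\Big)+o(\gamma^{1+\nu}).
\]
This is at most $-\kappa\gamma^{1+\nu}$ both at $s=\gamma$ and at $s=-2\gamma$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\max\{-2\gamma,\min\{y,\gamma\}\}$, and set
\[
f(x)=\psi(\ip ux)+h_a(\ip\ell x),\qquad a=\kappa_1\gamma^{1+\nu},\qquad x_1=v.
\]
The cost is convex, $f^\star=f(0)=0$, and $L\le1+\|\ell\|^2\le3$. Write $y_t=\ip u{x_t}$. Since $\phi$ is Lipschitz near zero, $\Phi_t=\Phi(\psi'(y_t)u)+\mathcal O(a)$. For small $\kappa_1$ we get
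\begin{equation}\label{eq:ratchet}
\E_t\ip\ell{x_{t+1}-x_t}\ge\eta_t\gamma^{1+\nu}\big(\kappa_2-K_2\ind\{|y_t|\le2\gamma\}\big).
\end{equation}

\paragraph{Step 2: $|y_t|$ is rarely small} Let $N\ge2$ be a large constant and $\lambda=N^2\gamma$. Call $\sum_{k\in I}\eta_k$ the \emph{mass} of an index set $I$. Split $[T]$ into consecutive blocks of mass in $[N,N+1)$, except that the last block may be lighter. Call a block of mass at least $N$ \emph{short} if it has at most $\lambda^{-2}$ indices. A short block satisfies
\begin{equation}\label{eq:short}
\sum_k\min\{\eta_k,\lambda\}^2\ge N\lambda^2/4.
\end{equation}
Indeed, if its steps larger than $\lambda$ have mass at least $N/2$, there are at least $N/2$ of them. Otherwise apply the Cauchy--Schwarz inequality to the remaining steps.

Let $t$ lie in the block after a short block that starts at $t'$. Given $\F_k$, the vectors $\sign(g_k+z_k)$ and $\sign(z_k)$ differ with probability at most $K\gamma$. Hence
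\[
y_t=y_{t'}-\sum_{k=t'}^{t-1}\eta_k\ip u{\sign(z_k)}+E,\qquad\E|E|\le KN\gamma.
\]
By Markov's inequality, $\Prb(|E|>\lambda)\le K/N$. The signs in the sum are independent of each other and of $y_{t'}$. Apply \eqref{eq:esseen} and \eqref{eq:short} to the first-coordinate signs in the short block, conditionally on $y_{t'}$ and the other signs. This gives $\Prb(|y_t-E|\le3\lambda)\le K/\sqrt N$, and so $\Prb(|y_t|\le2\gamma)\le K/\sqrt N$. Fix $N$ so that this is at most $\kappa_2/K_2$. The right side of \eqref{eq:ratchet} then has non-negative expectation for every such $t$.

\paragraph{Step 3: conclusion} At most $1+T\lambda^2$ blocks do not follow a short block. Therefore, for every $t\le T+1$,
\[
\E\ip\ell{x_t}\ge1-K_2\gamma^{1+\nu}(N+1)(1+N^4\gamma^2T).
\]
For $\gamma=\kappa_3T^{-1/(3+\nu)}$ with $\kappa_3$ small, the right side is at least $1/2$. By \eqref{eq:huber}, every output rule satisfies $\E f(\hat x)\ge a/2-a^2/2\ge\kappa T^{-(1+\nu)/(3+\nu)}$. \qed

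\subsection{Proof of Theorem~\ref{thm:sector}}

We use the setup of Appendix~\ref{app:iid}. Since $\delta>1/2$, we have $\sum_{t\le T}\eta_t^2\le K$. Let $\tau_t=1+\eta_0+\sum_{k<t}\eta_k$.

\paragraph{Step 1: a rough moment bound} By \eqref{eq:crude} and Assumption~\ref{as:descent}, $\eta_t\|g_t\|^2\le Kq_t$. By \eqref{eq:basic} and \eqref{eq:hoeffding}, for a small constant $\lambda>0$, the process
\[
\exp\Big(\lambda\Big[f_t+\frac12\sum_{k<t}\eta_kq_k-K\sum_{k<t}\eta_k^2\Big]\Big)
\]
is a supermartingale. Hence $Z=\sum_{k\le T}\eta_kq_k$ satisfies $\E Z^3\le K$. The assumptions also give $\|\Phi_k\|^2\le Kq_k$, so $\|\sum_{k<t}\eta_k\Phi_k\|^2\le K\tau_tZ$ by the Cauchy--Schwarz inequality. Bounding $\sum_{k<t}\eta_k(\Psi_k-\Phi_k)$ by \eqref{eq:pinelis}, we get
\begin{equation}\label{eq:sixth}
\E\|x_t\|^6\le K\tau_t^3.
\end{equation}

\paragraph{Step 2: the potential} Define $w_1=1$ and $w_{t+1}=w_t/(1-c\eta_t/\tau_{t+1})$. Then
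\[
0\le c\log\frac{\tau_{t+1}}{\tau_t}-\log\frac{w_{t+1}}{w_t}\le c\eta_0\Big(\frac1{\tau_t}-\frac1{\tau_{t+1}}\Big).
\]
The first inequality is $(1-y)^c\le1-cy$ at $y=\eta_t/\tau_{t+1}$, and the second uses $\log(1+y)\le y$ twice. Summing gives $\kappa\tau_t^c\le w_t\le\tau_t^c$. Also
\[
\frac{w_t}{\tau_t}\ge\frac{w_{t+1}}{\tau_{t+1}}\Big(1+\frac{(1-c)\eta_t}{\tau_{t+1}}\Big).
\]
Put $V_t=w_t\big(f_t+\|x_t\|^2/(2\tau_t)\big)$ and $y_t=x_t/\tau_{t+1}$. Expanding $\|x_{t+1}\|^2$ and using \eqref{eq:basic},
\begin{gather*}
\E_tV_{t+1}-V_t\le\eta_tw_{t+1}D_t+K\eta_t^2w_{t+1},\\
D_t=c\ip{g_t}{y_t}-\frac{1-c}2\|y_t\|^2-\ip{g_t+y_t}{\Phi_t}.
\end{gather*}

\paragraph{Step 3: bounding $D_t$} We can rewrite
\[
D_t=-\frac{1-c}2\|g_t+y_t\|^2-\frac{1+c}2\|g_t\|^2+\ip{g_t+y_t}{g_t-\Phi_t}.
\]
If $\|g_t\|\le g_0$, then $\|g_t-\Phi_t\|\le\sqrt{(1-c)(1+c)}\,\|g_t\|$, so $D_t\le0$. If $\|g_t\|>g_0$, the definition of $D_t$ gives
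\[
D_t\le\|g_t\|\big((1+C/g_0)\|y_t\|-\beta g_0\big).
\]
This is positive only if $\|y_t\|\ge\kappa$, and $\|g_t\|\le L\tau_{t+1}\|y_t\|$. So in all cases $D_t\le K\tau_{t+1}\|y_t\|^6$, and \eqref{eq:sixth} gives $\E D_t\le K\tau_{t+1}^{-2}$. Since $\sum_t\eta_t\tau_{t+1}^{c-2}\le1/(1-c)$, summing over $t$ yields
\[
\E f_{T+1}\le K\tau_{T+1}^{-c}\Big(1+\sum_{t\le T}\eta_t^2\tau_{t+1}^c\Big).
\]
Here $\tau_{T+1}\ge\eta_0T^{1/(2+c)}$. Because $2\delta-c(1-\delta)=1$, the sum is at most $K$ for the first schedule and $K\log T$ for the second. For clipping, Lemma~\ref{lm:examples} gives $c=2\sqrt p/(1+p)$, so $c/(2+c)=\vartheta(p)$. \qed

\subsection{Proof of Theorem~\ref{thm:clip}}

Throughout, $\Psi$ is clipping at level $1$, and
\[
\mu=\frac{1+p}2,\qquad\rho=\frac{1-p}{1+p},\qquad c=\sqrt{1-\rho^2}.
\]
Call a law \emph{admissible} if it is symmetric, is supported on at most two pairs $\pm z$ with $\|z\|\le2$, and gives mass at least $p$ to $\{\|z\|\le\sigma/2\}$. A \emph{Huber instance} consists of a cost $f(x)=\sum_jh_{a_j}(x_j)$ with $\sum_ja_j^2\le1/64$, an initial point, and admissible conditional noise laws. These laws may depend on the whole history. We remove that dependence at the end.

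The first lemma shows that symmetric noise can tilt the expected step almost as far as Lemma~\ref{lm:examples} permits. When we use the law it provides, we say that we \emph{push by} $e$.

\begin{lemma}\label{lm:push}
Let $d\ge2$, $\|g\|\le1/8$ and $\|e\|\le\rho\|g\|(1-4\|g\|)$. There is an admissible law with $\E\Psi(g+z)=\mu(g-e)$.
\end{lemma}

\begin{proof}
If $g=0$, take $z=0$. Otherwise let $\lambda=1+2\|g\|$, and let $\mathcal B$ be the closed ball with diameter $[0,g/\lambda]$. We have $\mu(g-e)=pg+(1-p)w_0$ with $w_0=g/2-e/(2\rho)$. Since $1-2\|g\|\le1/\lambda$,
\[
\Big\|w_0-\frac g{2\lambda}\Big\|\le\frac{\|g\|}2\Big(2-4\|g\|-\frac1\lambda\Big)\le\frac{\|g\|}{2\lambda},
\]
so $w_0\in\mathcal B$. Let $w$ be the last point of $\mathcal B$ on the ray from $g$ through $w_0$. Then $\mu(g-e)=p'g+(1-p')w$ for some $p'\in[p,1]$. As $w$ is on the boundary of $\mathcal B$, it is orthogonal to $g-\lambda w$.

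Write $g-\lambda w=bv$, with $v\perp w$, $\|v\|^2=1-\|w\|^2$ and $b\ge0$. Then $b\le\|g\|/\|v\|\le2\|g\|$. For $z^\circ=\lambda v+bw$ we have
\[
g\pm z^\circ=(\lambda\pm b)(w\pm v),\qquad\lambda\pm b\ge1,\qquad\|w\pm v\|=1.
\]
Thus $\Psi(g\pm z^\circ)=w\pm v$, and $\|z^\circ\|\le\lambda\le2$. Give mass $p'$ to $0$ and mass $(1-p')/2$ to each of $\pm z^\circ$.
\end{proof}

In the next two lemmas, $\eta_1,\dots,\eta_n\in(0,1]$ are arbitrary and $S=\sum_{t\le n}\eta_t$. Each lemma produces a Huber instance and a coordinate $j$ with
\begin{equation}\label{eq:far}
\Prb\big(|x_{n+1,j}|\ge\kappa a_jS\big)\ge\kappa.
\end{equation}
Constants depend only on $p$, $\sigma$ and, in Lemma~\ref{lm:cascade}, on $s$.

\begin{lemma}[Ratchet]\label{lm:ratchet}
If $S^3\ge Kn$, there is a two-dimensional Huber instance with $x_1=0$ in which \eqref{eq:far} holds with $a_j^2\ge\kappa S/n$.
\end{lemma}

\begin{proof}
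Let $\gamma=\kappa_1\sqrt{S/n}\le\kappa_1$ with $\kappa_1$ small. By hypothesis, $\gamma S\ge1$. Write $x=(y,v)$ and take $f(x)=h_{2\gamma}(y)+h_a(v)$ with $a=\rho\gamma/4$. Then $\|g_t\|\le3\gamma\le1/8$.

If $|y_t|\ge\gamma$, push by $(0,2a)$, which Lemma~\ref{lm:push} allows. If $|y_t|<\gamma$, take $z_t=\pm(\sigma/2,0)$, so that no clipping occurs. Consider the convex function $J(x)=h_{2\gamma}(y)+8\gamma^2v/a$. In the first case, convexity gives
\[
\E_tJ(x_{t+1})-J(x_t)\ge\mu\eta_t(8\gamma^2-4\gamma^2)\ge2\gamma^2\eta_t.
\]
In the second case, $r=y_{t+1}-y_t$ satisfies $|r|\ge\sigma\eta_t/4$. The value $h_{2\gamma}(y_{t+1})$ exceeds the tangent at $y_t$ by at least $\frac12\min\{r^2,\gamma|r|\}$. Hence
\[
\E_tJ(x_{t+1})-J(x_t)\ge-9\gamma^2\eta_t+\tfrac{\sigma^2}{32}\eta_t\min\{\eta_t,\gamma\}.
\]
For small $\kappa_1$, this is at least $2\gamma^2\eta_t$ whenever $\eta_t\ge S/(11n)$. The other steps sum to at most $S/11$.

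Let $\chi$ be the first $t\le n$ with $\|x_t\|\ge4\gamma S$, and $\chi=n+1$ if there is none. From time $\chi$ on, use $z_t=0$ instead. Then $\|x_\chi\|\le5\gamma S$ and $\|x_{n+1}\|\ge\min\{\|x_\chi\|,\gamma S\}$. Optional stopping gives
\[
\E J(x_\chi)\ge2\gamma^2S\,\Prb(\chi=n+1)-\gamma^2S.
\]
If $\Prb(\chi\le n)\ge1/4$, then $\E\|x_\chi\|\ge\gamma S$. Otherwise $\E J(x_\chi)\ge\gamma^2S/2$, and $J(x)\le K\gamma\|x\|$ gives $\E\|x_\chi\|\ge\kappa\gamma S$. Since $\|x_\chi\|\le5\gamma S$, in both cases $\Prb(\|x_{n+1}\|\ge\kappa\gamma S)\ge\kappa$. One of the two coordinates satisfies the claim.
\end{proof}

\begin{lemma}[Cascade]\label{lm:cascade}
Let $s\in(c,1)$ and $S\ge1$. There is a Huber instance of dimension at most $K\log(2S)$, with $\|x_1\|\le K$, in which \eqref{eq:far} holds with $a_j^2\ge\kappa S^{-1-s}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the cost.} Fix $\alpha\in(c,s)$, and then $\theta\in(1,2]$ with $\sqrt{1-\alpha^2}\le\rho\theta^{-4}$. Put $\kappa_1=(\theta^\alpha-1)/2$ and $\kappa_2=\kappa_1\sqrt{\theta^{-4}-\theta^{-6}}$. Choose a constant $N$ with
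\begin{equation}\label{eq:N}
\sum_{i\ge0}2^{1-i(s-\alpha)}\le(\kappa_2N)^2/2,
\end{equation}
and then $\tau_1\ge1$ with $N\sqrt{2/\tau_1}\le(1-1/\theta)/4$. Let
\[
\tau_t=\tau_1+\mu\sum_{k<t}\eta_k,\qquad Q_t=1+\sum_{k<t}\eta_k^2\le2\tau_t.
\]
Let $m\in[n+1]$ maximize $Q_t\tau_t^{s-1}$, and define
\[
\gamma(u)=\frac{N\sqrt{Q_m}}{\tau_m}\Big(\frac u{\tau_m}\Big)^{-(1+\alpha)/2}.
\]
Let $u_j=\theta^j\tau_m$ for $j=0,\dots,J$, where $J$ is the least index with $u_J\ge\theta\tau_{n+1}$. Then $1\le J\le K\log(2S)$. The slopes are given by $a_j^2=\gamma(u_j)^2-\gamma(u_{j+1})^2$ for $j<J$, and $a_J=\gamma(u_J)$. All gradients satisfy $\|g\|\le\gamma(\tau_m)\le(1-1/\theta)/4\le1/8$. For $\tau\ge\tau_m$,
\begin{equation}\label{eq:profile}
\sum_{j:\,u_j\ge\tau}a_j^2\Big(\frac{u_j}\tau\Big)^{2\alpha}\le\int_\tau^\infty\Big(\frac u\tau\Big)^{2\alpha}d\big(-\gamma(u)^2\big)=\frac{1+\alpha}{1-\alpha}\gamma(\tau)^2.
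\end{equation}

\emph{Step 2: before time $m$.} Define $\pi$ by $\pi_j=a_j\tau_m(u_j/\tau_m)^\alpha$, and let $\hat\pi=\pi/\|\pi\|$. By \eqref{eq:profile}, $\|\pi\|\le K_1\sqrt{Q_m}$. Take $x_1=R\hat\pi$, and $z_t=\pm\frac\sigma2\hat\pi$ for $t<m$. No clipping occurs. Since $g_{t,j}\le a_j$ and $a_j\sum_{k<m}\eta_k\le2\pi_j$, we have coordinate-wise
\[
x_m\ge\big(R+\tfrac\sigma2X\big)\hat\pi-2\pi,\qquad X=\sum_{k<m}\eta_k\varepsilon_k,
\]
with independent uniform signs $\varepsilon_k$. So $x_m\ge\pi$ whenever $R+\frac\sigma2X\ge3K_1\sqrt{Q_m}$.

The variance of $X$ is $Q_m-1$ and its terms are bounded by $1$. By the Berry--Esseen theorem, there is a constant $Q^\star$ such that the last event has probability at least $\kappa$ when $Q_m\ge Q^\star$, for any $R\ge0$. Take $R=3K_1\sqrt{Q^\star}$. Then the event also has probability at least $1/2$ when $Q_m<Q^\star$. Thus $\Prb(x_m\ge\pi)\ge\kappa$.

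\emph{Step 3: after time $m$.} For $t\ge m$, define $e_t$ by
\[
e_{t,j}=(1-\alpha)a_j(u_j/\tau_t)^\alpha\,\ind\{u_j\ge\tau_t\}.
\]
By \eqref{eq:profile}, $\|e_t\|\le\sqrt{1-\alpha^2}\,\gamma(\tau_t)\le\rho\theta^{-4}\gamma(\tau_t)$. Since $1-4\|g_t\|\ge1/\theta$, Lemma~\ref{lm:push} lets us push by $e_t$ whenever
\begin{equation}\label{eq:budget}
\|g_t\|\ge\theta^{-3}\gamma(\tau_t).
\end{equation}
We do so, and take $z_t=0$ when \eqref{eq:budget} fails.

Let $\xi_t=\sum_{k=m}^{t-1}\eta_k(\Phi_k-\Psi_k)$. By the choice of $m$, we have $\E_m\|\xi_t\|^2\le Q_t\le Q_m(\tau_t/\tau_m)^{1-s}$. Apply Doob's inequality on each range $2^i\le\tau_t/\tau_m<2^{i+1}$ and use \eqref{eq:N}. Given $\F_m$, with probability at least $1/2$,
\begin{equation}\label{eq:small}
\|\xi_t\|\le\kappa_2N\sqrt{Q_m}\,(\tau_t/\tau_m)^{(1-\alpha)/2}=\kappa_2\tau_t\gamma(\tau_t)\qquad\text{for all }m\le t\le n+1.
\end{equation}

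\emph{Step 4: the pushes sustain themselves.} Assume $x_m\ge\pi$ and \eqref{eq:small}. We prove \eqref{eq:budget} by induction on $t$. Suppose that it holds at times $m,\dots,t-1$, and let $\mathcal J_t=\{j:u_j\ge\theta\tau_t\}$. For $j\in\mathcal J_t$,
\begin{align*}
x_{t,j}&\ge\pi_j-a_j(\tau_t-\tau_m)+(1-\alpha)a_ju_j^\alpha\sum_{k=m}^{t-1}\mu\eta_k\tau_k^{-\alpha}+\xi_{t,j}\\
&\ge a_j\big(\tau_m+u_j^\alpha\tau_t^{1-\alpha}-\tau_t\big)+\xi_{t,j}\ \ge\ a_j(1+2\kappa_1\tau_t)+\xi_{t,j},
\end{align*}
where we bounded the sum below by $\int_{\tau_m}^{\tau_t}\tau^{-\alpha}d\tau$.

Call $j\in\mathcal J_t$ \emph{good} if $\xi_{t,j}\ge-\kappa_1a_j\tau_t$. By \eqref{eq:small}, the sum of $a_j^2$ over the other $j\in\mathcal J_t$ is at most $(\theta^{-4}-\theta^{-6})\gamma(\tau_t)^2$. The sum over all of $\mathcal J_t$ is at least $\gamma(\theta^2\tau_t)^2\ge\theta^{-4}\gamma(\tau_t)^2$. A good coordinate has $x_{t,j}\ge a_j$, so $g_{t,j}=a_j$. Hence $\|g_t\|^2\ge\theta^{-6}\gamma(\tau_t)^2$, which is \eqref{eq:budget}.

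Finally, $\mathcal J_{n+1}=\{J\}$, so $J$ is good at time $n+1$. Thus $x_{n+1,J}\ge\kappa_1a_J\tau_{n+1}\ge\kappa_1a_JS/2$, which proves \eqref{eq:far}. The choice of $m$ also gives $Q_m\ge(\tau_m/\tau_1)^{1-s}$, and so
\[
a_J^2\ge\theta^{-4}N^2Q_m\tau_m^{\alpha-1}\tau_{n+1}^{-1-\alpha}\ge\kappa\tau_m^{\alpha-s}\tau_{n+1}^{-1-\alpha}\ge\kappa S^{-1-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Fix $s\in(c,1)$ with $s/(2+s)<\vartheta(p)+\epsilon$, and let $T$ be large. Let $\kappa_0\le1$ be a constant for which both lemmas give \eqref{eq:far}.

\emph{Step 1: locating the weights.} Let $S_t=\sum_{k<t}\eta_k\in[0,T]$. Cover $[0,T]$ by $[0,\log^2T)$ and at most $K\log T$ intervals $[U,(1+\kappa_0/8)U)$ with $U\ge\log^2T$. For one of these intervals, the set $I$ of indices $t$ with $S_t$ in it has weight $\omega_I=\sum_{t\in I}\omega_t\ge\kappa/\log T$.

Suppose it is the first interval. Take $f=h_a$ on $\R$ with $a=1/(2\log^2T)$, $x_1=1$ and no noise. All iterates are non-negative, and those in $I$ are at least $1/2$. By \eqref{eq:huber}, $f(\hat x)\ge\kappa/\log^3T$, which is more than we need.

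Otherwise, let $n$ be the largest index with $S:=S_{n+1}\le(1-\kappa_0/8)U$. Then $S\ge\frac12\log^2T$ and
\begin{equation}\label{eq:window}
\kappa_0S/8\le S_t-S\le\kappa_0S-1\qquad\text{for }t\in I.
\end{equation}
For the first $n$ steps, use Lemma~\ref{lm:cascade} if $S\le T^{1/(2+s)}$, and Lemma~\ref{lm:ratchet} otherwise. The latter applies because $S^3\ge T^{3/(2+s)}\ge Kn$. In both cases \eqref{eq:far} holds for a coordinate $j$ with
\begin{equation}\label{eq:balance}
a_j^2S\ge\kappa T^{-s/(2+s)}.
\end{equation}

\emph{Step 2: averaging cannot cancel the error.} Add a coordinate on which $f$ does not depend, with unit vector $v$. We compare two continuations of the same first $n$ steps. In the first, $z_t=0$. In the second, $z_t=0$ with probability $p$, and $z_t=\pm2v$ otherwise. Noise $\pm2v$ multiplies the step in coordinate $j$ by a factor of at most $1/2$. Denote the two sets of iterates by $x_t'$ and $x_t''$.

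For $\eta\le1$, the map $y\mapsto y-\eta h_a'(y)$ is odd and non-decreasing, and for $y\ge0$ it is non-increasing in $\eta$. So the differences $x''_{t,j}-x'_{t,j}$ never take opposite signs. On the event in \eqref{eq:far}, by \eqref{eq:window}, both continuations stay in the linear part of $h_{a_j}$ until the end of $I$. Hence
\[
\E|\hat x_j''-\hat x_j'|\ge\kappa_0\sum_{t\in I}\omega_t\,a_j\frac{1-p}2(S_t-S)\ge\frac{\kappa a_jS}{\log T}.
\]
For one of the two continuations, $\E|\hat x_j|$ is at least half of this. By \eqref{eq:huber} and \eqref{eq:balance},
\[
\E f(\hat x)\ge a_j^2\Big(\frac{\kappa S}{\log T}-\frac12\Big)\ge\frac{\kappa T^{-s/(2+s)}}{\log T}\ge2T^{-\vartheta(p)-\epsilon}.
\]

\emph{Step 3: making the law a function of the state.} The noise histories form a finite tree. Add one more coordinate on which $f$ does not depend. At every node of step $t$, extend the $i$-th pair of noise values $\pm z$, for $i=1,2$, to $\pm(z,i^2\zeta^t)$, where $\zeta>0$ is small. The value $0$ counts as a pair.

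Clipping scales vectors by a factor in $[1/3,1]$. So the new coordinate changes by $\eta_t\zeta^t$ times a number in $\pm[1/3,1]$ or $\pm[4/3,4]$, according to the outcome. These four intervals and $\{0\}$ are at mutual distance at least $1/3$. For small $\zeta$, distinct nodes therefore have distinct iterates. Moreover, the iterates tend to the original ones as $\zeta\to0$.

Now assign to each $x\in\R^d$ the law of the node whose iterate is nearest to $x$, breaking ties in a fixed order. Convolve it with the uniform law on the ball of radius $\zeta'$, and mix in, with weight $\zeta'$, the uniform law on the ball of radius $\sigma$. The result satisfies \eqref{eq:S}, is supported in the ball of radius $3$, and has a density that is positive near zero.

With probability $(1-\zeta')^T$ the mixed-in law is never used. On that event the trajectory follows a branch of the tree, up to an error that vanishes as $\zeta'\to0$, because $\Psi$ and $\nabla f$ are Lipschitz. Since $f\ge0=f^\star$, taking $\zeta$ and then $\zeta'$ small gives $\E f(\hat x)-f^\star\ge T^{-\vartheta(p)-\epsilon}$.
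\end{proof}

\end{document}
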